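\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled]{algorithm2e}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assu}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cond}{\,|\,}
\newcommand{\rmd}{\mathrm{d}}

\title{A Short $L^2$ Analysis of Fitted Q-Iteration with Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fitted Q-iteration with a norm penalty can learn a near-optimal policy at a rate that does not depend on the dimension of the state space. Long, Han and E proved this in a general theorem that covers kernel methods and two-layer neural networks. This paper gives a short proof of their theorem. One inequality, valid on the whole function class, bounds the sampling error by the penalty plus a constant, and a known telescoping sum then bounds the loss of the policy. The proof needs no estimate of the norm of the fitted function and no comparison with the optimal Q-function. The resulting bound is always smaller than the original one, by a factor of the order of the horizon when the concentration coefficients are comparable. We also show that the original statement needs a correction concerning the first action, and prove both of its consistent versions.
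\end{abstract}

\section{Introduction}

Reinforcement learning on a high-dimensional state space requires an approximate representation of the Q-function. Fitted Q-iteration \cite{ernst,munos} builds one by solving a regression problem at each of the $H$ steps of an episode. Long, Han and E \cite{lhe} studied the version in which the regression runs over an unrestricted class, such as a whole reproducing kernel Hilbert space (RKHS) or all two-layer networks of a given width, and only a penalty $\lambda\Lambda(f)$ prevents overfitting. Their main theorem \cite[Theorem~1]{lhe} shows that $n$ samples per step give a policy whose loss is $\tilde O(n^{-1/4})$, apart from the approximation error.

The statistical difficulty is that the fitted function $\overline Q_h$ lies in a ball of random radius. The proof in \cite[Section~4.1]{lhe} has six stages:
\begin{enumerate}[(1),nosep]
\item a weighted union bound over all integer radii, which leaves the random quantity $\ln(\Lambda(\overline Q_h)+1)$ in the error;
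\item a second deviation bound, for the functions that compete with $\overline Q_h$;
\item a high-probability a priori estimate of $\Lambda(\overline Q_h)$;
\item a chain of inequalities that uses this estimate to remove the random logarithm;
\item a recursion for $Q_h^*-Q_h$, uniform over policies, by way of auxiliary policies;
\item the performance difference lemma.
\end{enumerate}

This paper proves the theorem in two steps. The first rests on the following observation. The truncated loss is bounded, so once $\lambda\Lambda(f)>H^2$ the penalty exceeds the sampling error of $f$ on \emph{every} sample. The remaining functions are covered by $n$ balls at one common confidence level. No random logarithm appears, and $\Lambda(\overline Q_h)$ cancels exactly, so stages (3) and (4) are not needed. Measuring all losses relative to one fixed competitor removes stage (2). The second step is a telescoping sum, which takes the place of stages (5) and (6). The only outside tools are three textbook inequalities, stated in Section~\ref{sec:tools}, on which the original proof also relies. No lemma of \cite{lhe} is used.

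One point in the statement needs care. As printed, \cite{lhe} draws the first action from the sampling distribution when it defines the concentration coefficients, but lets the policy choose that action when it measures performance. With this mixture the inequality is false (Proposition~\ref{prop:first}). It is true when either convention is used on both sides, and our proof covers the two cases together.

\medskip
\noindent\textbf{Related Literature.}
The closest work is \cite{lhe}, whose stages (1)--(4) follow the analysis of regularized two-layer networks by E, Ma and Wu \cite{emw}. We know of no other proof of the penalized theorem; for later developments see \cite{lh22,lh23}. The telescoping step is not ours. It is due to Xie and Jiang \cite[Theorem~2]{xj} in the discounted case, and a finite-horizon version appears in Duan, Jin and Li \cite[Lemma~3.2]{djl}. Inserting it into the proof of \cite{lhe} would still leave stages (1)--(4). The Rademacher bounds for fitted Q-iteration in \cite[Section~5.2]{djl}, and those for adaptive data in \cite{hck}, concern unpenalized regression over a fixed bounded class, where the random radius does not arise.

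The ideas behind our first step are classical. A union bound over nested classes is the basis of structural risk minimization \cite{kolt}, and comparison with a fixed competitor is the ``basic inequality'' of least squares \cite{vdg}. That a bounded loss limits the relevant values of a penalty is familiar from support vector machines \cite{sc}, and is used for regularized policy updates in \cite[Appendix~D.2]{lmz}. Our contribution is to combine these ideas into the single inequality \eqref{eq:key}, which replaces stages (1)--(4) for the full range of $\lambda$ allowed in \cite{lhe}.

\medskip
\noindent\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_{p,\mu}$ for the norm of $L^p(\mu)$. Truncation to $[0,m]$ is $\cK_m u=\min\{\max\{u,0\},m\}$, applied pointwise to functions. The variables $\xi_1,\dots,\xi_n$ are independent uniform signs, independent of the data. The symbol $\tilde O$ suppresses constants and logarithms. As in \cite{lhe}, the minimizers in the algorithm are assumed to exist, and all functions and suprema are assumed measurable.

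\section{Background}

\subsection{Markov Decision Processes}\label{sec:mdp}

An episodic Markov decision process has a state space $\cS\subset\bR^d$, a finite action set $\cA$, a horizon $H$, transition kernels $\bP_h(\,\cdot\cond x,a)$ and rewards $r_h:\cS\times\cA\to[0,1]$. On the query $(x,a,h)$, a simulator returns $r_h(x,a)$ and a fresh draw from $\bP_h(\,\cdot\cond x,a)$.

A policy $\pi=\{\pi_h\}_{h=1}^H$ produces a trajectory through $A_h\sim\pi_h(\,\cdot\cond S_h)$ and $S_{h+1}\sim\bP_h(\,\cdot\cond S_h,A_h)$. Its expected reward from step $h$ onward is $V_h^\pi(x)$ given $S_h=x$, and $Q_h^\pi(x,a)$ given $(S_h,A_h)=(x,a)$. An optimal policy maximizes these functions at all points simultaneously \cite{puterman}, and $V_h^*$, $Q_h^*$ denote the maxima. The truncated Bellman operator is
\[
(\cT_h^*f)(x,a)=r_h(x,a)+\EE_{x'\sim\bP_h(\cdot\cond x,a)}\Big[\cK_{H-h}\max_{a'\in\cA}f(x',a')\Big].
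\]
In particular $\cT_H^*f=r_H$ for every $f$.

Let $\nu_1$ be a distribution on $\cS\times\cA$ with state marginal $\nu$. A trajectory can be started from it in two ways:
\begin{enumerate}[(a),nosep]
\item $S_1\sim\nu$, and the policy chooses every action;
\item $(S_1,A_1)\sim\nu_1$, and the policy chooses $A_2,\dots,A_H$.
\end{enumerate}
\emph{Fix either convention.} Let $\EE_\pi$ be the expectation over the resulting trajectory, let $\rho_h^\pi$ be the law of $(S_h,A_h)$, and put $J(\pi)=\EE_\pi\sum_{h=1}^H r_h(S_h,A_h)$. Since $V_1^*\ge V_1^{\pi}$ and $Q_1^*\ge Q_1^{\pi}$,
\begin{equation}\label{eq:gap}
\max_{\pi'}J(\pi')-J(\pi)=
\begin{cases}
\|V_1^*-V_1^{\pi}\|_{1,\nu_1}&\text{under (a)},\\
\|Q_1^*-Q_1^{\pi}\|_{1,\nu_1}&\text{under (b)}.
\end{cases}
\end{equation}

\subsection{Symmetrization, Contraction and Bounded Differences}\label{sec:tools}

Let $W_1,\dots,W_n$ be i.i.d.\ with law $P$, and write $P\phi=\EE\phi(W_1)$ and $P_n\phi=\frac1n\sum_i\phi(W_i)$. We use the following facts.
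\begin{enumerate}
\item \emph{Symmetrization} \cite[Lemma~26.2]{ssbd}. For a nonempty, uniformly bounded class $\Phi$,
\[
\EE\sup_{\phi\in\Phi}(P-P_n)\phi\le\frac2n\,\EE\sup_{\phi\in\Phi}\sum_{i=1}^n\xi_i\phi(W_i).
\]
\item \emph{Contraction} \cite[Lemma~26.9]{ssbd}. For a nonempty $U\subset\bR^n$ and $L$-Lipschitz maps $\psi_1,\dots,\psi_n:\bR\to\bR$,
\[
\EE\sup_{u\in U}\sum_{i=1}^n\xi_i\psi_i(u_i)\le L\,\EE\sup_{u\in U}\sum_{i=1}^n\xi_iu_i .
\]
\item \emph{Bounded differences} \cite{mcd}. If changing any one argument changes $Z=Z(W_1,\dots,W_n)$ by at most $c$, then $\Pr(Z>\EE Z+t)\le\exp(-2t^2/(nc^2))$ for all $t>0$.
\end{enumerate}

\section{Regularized Fitted Q-iteration and Main Results}

\subsection{The Algorithm and the General Bound}

Let $\cF$ be a class of real functions on $\cS\times\cA$ with a penalty $\Lambda:\cF\to[0,\infty)$, and let $\cF_s=\{f\in\cF:\Lambda(f)\le s\}$. Neither convexity nor homogeneity is required. The algorithm and the two assumptions below come from \cite{lhe}.

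\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Regularized fitted Q-iteration}\label{alg}
\KwIn{simulator, $\cF$, $\Lambda$, weight $\lambda>0$, distributions $\nu_1,\dots,\nu_H$ on $\cS\times\cA$, sample size $n$.}
Put $Q_{H+1}=0$.\;
\For{$h=H,\dots,1$}{
Draw $z_1,\dots,z_n$ independently from $\nu_h$, and query a next state $x_i'$ for each $z_i$.\;
Form the responses $y_i=r_h(z_i)+\max_{a}Q_{h+1}(x_i',a)$.\;
Let $\overline Q_h$ minimize $\frac1{2n}\sum_{i=1}^n\big(y_i-\cK_{H-h+1}f(z_i)\big)^2+\lambda\Lambda(f)$ over $f\in\cF$.\;
Put $Q_h=\cK_{H-h+1}\overline Q_h$.\;
}
\KwOut{a policy $\hat\pi$ with $\hat\pi_h(\,\cdot\cond x)$ supported on the maximizers of $Q_h(x,\cdot\,)$.}
\end{algorithm}

\begin{assu}[General]\label{as:general}
There are constants $\epsilon_f\ge0$, $R\ge0$ and $M\ge1$ such that, for each $h\in[H]$:
\begin{enumerate}[(i)]
\item $\inf_{g\in\cF_R}\|\cT_h^*f-g\|_{2,\nu_h}\le\epsilon_f$ for all $f\in\cF$;
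\item $\frac1n\EE\sup_{f\in\cF_s}\sum_{i=1}^n\xi_if(z_i)\le Ms/\sqrt n$ for all $s>0$, where the $z_i$ are i.i.d.\ with law $\nu_h$.
\end{enumerate}
\end{assu}

\begin{assu}\label{as:conc}
For each $h\in[H]$, every $\rho_h^\pi$ has a density with respect to $\nu_h$, and
\[
\kappa_h:=\sup_\pi\Big\|\frac{\rmd\rho_h^\pi}{\rmd\nu_h}\Big\|_{2,\nu_h}<\infty .
\]
We set $\kappa=H^{-2}\sum_{h=1}^Hh\kappa_h$.
\end{assu}

\begin{thm}\label{thm:main}
Suppose that Assumptions~\ref{as:general} and~\ref{as:conc} hold. Let $\delta\in(0,1)$ and $\lambda\ge2MH/\sqrt n$, and define $\eta>0$ by
\[
\eta^2=\epsilon_f^2+2\lambda R+\frac{3H^2}{n}+H^2\sqrt{\frac{2\ln(nH/\delta)}{n}} .
\]
With probability at least $1-\delta$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:new}
\max_\pi J(\pi)-J(\hat\pi)\le2\eta\sum_{h=1}^H\kappa_h ,
\end{equation}
and consequently
\begin{multline}\label{eq:old}
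\max_\pi J(\pi)-J(\hat\pi)\le2\kappa H^2\Bigg\{\epsilon_f^2+2\Big[\lambda+\frac{2MH}{\sqrt n}\Big](R+1)\\
+4H^2\Big[2\sqrt{\frac{\ln(4H/\delta)}{n}}+\frac2{\sqrt n}+\sqrt{\frac{\ln(8nH(H+R)/\delta)}{n}}\Big]\Bigg\}^{\frac12}.
\end{multline}
\end{thm}

Under convention (a), \eqref{eq:old} and \eqref{eq:gap} give both conclusions of \cite[Theorem~1]{lhe}, with the same constants. This is the convention that the proof in \cite{lhe} needs, because its last step applies the coefficients to trajectories whose first action comes from a policy. The printed Assumption~2 of \cite{lhe}, with $\kappa_1=1$, is instead our Assumption~\ref{as:conc} under (b). In that case Theorem~\ref{thm:main} gives the same bound for $\|Q_1^*-Q_1^{\hat\pi}\|_{1,\nu_1}$. The two conventions cannot be mixed.

\begin{prop}\label{prop:first}
If $J$ is defined by {\rm(a)} and $\kappa$ by {\rm(b)}, then \eqref{eq:old} can fail with probability one, even when $\nu_1$ samples the actions uniformly.
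\end{prop}

\begin{rem}
The distinction does not affect the sufficient condition for Assumption~\ref{as:conc} given in \cite{lhe}. Suppose that each $\nu_h$ is the product of a state distribution $\mu_h$ and the uniform distribution on $\cA$, and that $\bP_h(\,\cdot\cond x,a)\le C\mu_{h+1}$ for all $x$, $a$ and $h<H$, where $C\ge1$. Then $\rho_h^\pi\le C|\cA|\nu_h$, and hence $\kappa_h\le C|\cA|$, under either convention.
\end{rem}

\subsection{RKHS and Barron Space Settings}

This subsection records what \eqref{eq:new} gives in the two examples of \cite{lhe}; it plays no part in the proof. Suppose that the rewards and transition densities, as functions of the current state, are uniformly bounded in the RKHS of a bounded kernel or in the Barron space. Propositions~2 and~3 of \cite{lhe} verify Assumption~\ref{as:general} with $R=O(H)$ and $M=O(|\cA|^{1/2})$. The approximation error is $\epsilon_f=0$ for the kernel method and $\epsilon_f=Rm^{-1/2}$ for networks of width $m$. Take $\lambda=2MH/\sqrt n$ and $m\ge\sqrt{n/|\cA|}$. Then
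\[
\max_\pi J(\pi)-J(\hat\pi)=\tilde O\Big(H|\cA|^{\frac14}n^{-\frac14}\sum_{h=1}^H\kappa_h\Big).
\]
For bounded coefficients $\kappa_h$ the dependence on the horizon is $H^2$, compared with $H^3$ in \cite{lhe}. This gain comes from the telescoping argument of \cite{xj,djl}.

\section{Proofs of the Main Theorem and the Supporting Proposition}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $e_h=\cT_h^*Q_{h+1}-Q_h$ and $t=H^2\sqrt{2\ln(nH/\delta)/n}$.

\medskip
\noindent\textbf{One-step error.}
We show that, for each $h$, $\|e_h\|_{2,\nu_h}\le\eta$ with probability at least $1-\delta/H$.

Condition on the samples of steps $h+1,\dots,H$, so that $q=\cT_h^*Q_{h+1}$ is fixed. Abbreviate $\cK=\cK_{H-h+1}$ and $\|\cdot\|=\|\cdot\|_{2,\nu_h}$. The pairs $(z_i,y_i)$ of step $h$ are i.i.d., and under their common law $P$ we have $z\sim\nu_h$, $y\in[0,H-h+1]$ and $\EE[y\cond z]=q(z)$. Truncation commutes with the maximum over actions, so $q=\cT_h^*\overline Q_{h+1}$, where $\overline Q_{H+1}$ stands for any element of $\cF$. By Assumption~\ref{as:general}(i) we can therefore fix, before the pairs are drawn, a function $g\in\cF_R$ with
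\begin{equation}\label{eq:g}
\|\cK g-q\|^2\le\|g-q\|^2\le\epsilon_f^2+H^2/n .
\end{equation}
The first inequality holds because $\cK$ is $1$-Lipschitz and $\cK q=q$. For $f\in\cF$ define
\[
D_f(z,y)=(y-\cK f(z))^2-(y-\cK g(z))^2\in[-H^2,H^2].
\]
Expanding the squares gives $PD_f=\|\cK f-q\|^2-\|\cK g-q\|^2$. Comparing the minimizer $\overline Q_h$ with $g$ gives
\begin{equation}\label{eq:basic}
P_nD_{\overline Q_h}\le2\lambda R-2\lambda\Lambda(\overline Q_h).
\end{equation}
It suffices to prove that, with probability at least $1-\delta/H$,
\begin{equation}\label{eq:key}
(P-P_n)D_f\le2\lambda\Lambda(f)+2H^2/n+t\qquad\text{for all }f\in\cF .
\end{equation}
Indeed, adding \eqref{eq:g}, \eqref{eq:basic} and \eqref{eq:key} at $f=\overline Q_h$ gives exactly $\|Q_h-q\|^2\le\eta^2$.

If $\lambda\Lambda(f)>H^2$, then \eqref{eq:key} holds on every sample, since its left side is at most $2H^2$. To treat the other functions, put $Z_s=\sup_{f\in\cF_s}(P-P_n)D_f$ for $s>0$ (empty balls are ignored). The part of $Z_s$ that comes from $g$ does not depend on $f$ and has mean zero, and the maps $u\mapsto(y_i-\cK u)^2$ are $2H$-Lipschitz. So symmetrization, contraction and Assumption~\ref{as:general}(ii) give
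\[
\EE Z_s\le\frac2n\,\EE\sup_{f\in\cF_s}\sum_{i=1}^n\xi_i\,(y_i-\cK f(z_i))^2\le\frac{4HMs}{\sqrt n}\le2\lambda s .
\]
Changing one pair changes $Z_s$ by at most $2H^2/n$. By bounded differences,
\[
\Pr(Z_s>2\lambda s+t)\le\exp\Big(-\frac{nt^2}{2H^4}\Big)=\frac{\delta}{nH}.
\]
Hence, with probability at least $1-\delta/H$, we have $Z_s\le2\lambda s+t$ at all $n$ radii $s=jH^2/(\lambda n)$, $j\in[n]$. If $\lambda\Lambda(f)\le H^2$, one of these radii satisfies $\lambda\Lambda(f)\le\lambda s\le\lambda\Lambda(f)+H^2/n$. Then $f\in\cF_s$, and \eqref{eq:key} follows.

\medskip
\noindent\textbf{Error propagation.}
By a union bound, with probability at least $1-\delta$ we have $\|e_h\|_{2,\nu_h}\le\eta$ for all $h$. Fix such an outcome. By the Cauchy--Schwarz inequality and Assumption~\ref{as:conc}, $|\EE_\pi e_h(S_h,A_h)|\le\kappa_h\eta$ for every policy $\pi$, including $\hat\pi$. Since $Q_{h+1}$ takes values in $[0,H-h]$, the definition of $e_h$ gives
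\[
\EE_\pi r_h(S_h,A_h)=\EE_\pi\Big[e_h(S_h,A_h)+Q_h(S_h,A_h)-\max_aQ_{h+1}(S_{h+1},a)\Big].
\]
For $h=H$ the maximum is zero. For $h<H$ it is at least $Q_{h+1}(S_{h+1},A_{h+1})$, with equality when $\pi=\hat\pi$. Summing over $h$, we obtain
\[
J(\pi)\le\EE_\pi Q_1(S_1,A_1)+\sum_{h=1}^H\EE_\pi e_h(S_h,A_h),\qquad\text{with equality for }\pi=\hat\pi .
\]
Moreover $\EE_\pi Q_1(S_1,A_1)\le\EE_{\hat\pi}Q_1(S_1,A_1)$: under (a) because $\hat\pi$ is greedy, and under (b) because the two sides coincide. Therefore
\[
J(\pi)-J(\hat\pi)\le\sum_{h=1}^H\big[\EE_\pi e_h(S_h,A_h)-\EE_{\hat\pi}e_h(S_h,A_h)\big]\le2\eta\sum_{h=1}^H\kappa_h ,
\]
which is \eqref{eq:new}. The bound \eqref{eq:old} follows term by term, since $\sum_h\kappa_h\le\kappa H^2$, $\lambda R\le\lambda(R+1)$, $3/n\le8/\sqrt n$ and $2\ln(nH/\delta)\le16\ln(8nH(H+R)/\delta)$. \qed

\subsection{Proof of Proposition~\ref{prop:first}}

Take $H=1$, a single state, $\cA=[16]$, $\nu_1$ uniform and $r_1(x,a)=\mathbf 1_{\{a=1\}}$. Let $\cF$ consist of the single function $f(x,a)=\mathbf 1_{\{a=2\}}$, with $\Lambda(f)=0$. Assumption~\ref{as:general} holds with $\epsilon_f^2=1/8$, $R=0$ and $M=1$, and convention (b) gives $\kappa=\kappa_1=1$. The output policy always plays action $2$, so under (a) the left side of \eqref{eq:old} equals $1$. With $\lambda=2/\sqrt n$ and $\delta$ fixed, the right side tends to $2\epsilon_f=1/\sqrt2$ as $n\to\infty$. \qed

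\section{Conclusion and Discussion}

The theorem of Long, Han and E follows from the uniform inequality \eqref{eq:key} and a telescoping sum. The minimizing property of $\overline Q_h$ enters only through \eqref{eq:basic}. Thus, if each regression is solved only to within $\tau$ of its infimum, \eqref{eq:new} remains true with $2\tau$ added to $\eta^2$. The argument uses global Rademacher averages, so it does not detect the faster rates available for kernels with rapidly decaying eigenvalues. We do not know whether the dependence on $H$ in \eqref{eq:new} is optimal under Assumptions~\ref{as:general} and~\ref{as:conc}.

\end{document}
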